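# Swaps of size polynomial in the maximum degree connect bipartite graph ensembles with a fixed number of butterflies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain can sample from a graph ensemble only if its moves connect the ensemble. For bipartite graphs with fixed degree sequences and a fixed number of butterflies (4-cycles), Preti, De Francisci Morales, and Riondato proved that no universal bound on the number of edges rewired per move is enough. We ask whether this obstruction persists when the degrees are bounded, and show that it does not. If the maximum degree is $\Delta$, any two $n$-node graphs of such an ensemble are joined, inside the ensemble, by at most $n$ swaps of $O(\Delta^{43})$ edges each. The worst-case swap size is therefore $\Delta^{\Theta(1)}$, regardless of the size of the network. The proof rests on an extremal result: unless a bipartite graph has the largest number of butterflies that its degrees allow, a single swap of $O(\Delta^{34})$ edges increases that number. The exponents are not optimized, and we do not bound the mixing time.

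## I. Introduction

A feature of an observed network is usually assessed by comparing the network with random graphs that resemble it. In a micro-canonical null model, these graphs agree exactly with the observation on some chosen statistics. They are commonly generated by Markov Chain Monte Carlo (MCMC): one starts from the observed network and repeatedly rewires a few edges without changing the statistics.

When only the degrees of a bipartite graph are fixed, rewiring two edges at a time reaches every admissible graph [1]. Tabourier, Roth, and Cointet [2] proposed larger switches to handle further constraints, and Nishimura [3] gave ensembles with fixed triangle counts that small switches do not connect. Cooper, Dyer, and Greenhill [4] studied chains that favor triangles but let their number vary. Closest to this work, Preti, De Francisci Morales, and Riondato [5] considered bipartite graphs with fixed degrees and a fixed number of butterflies. They proved that no constant swap size works for all such ensembles, and left open what size is sufficient. To our knowledge, the only sufficient size known in general is the trivial one, the total number of edges.

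Throughout, $G=(L,R,E)$ is a simple bipartite graph with $E\subseteq L\times R$ and no isolated nodes. A node $v$ has neighborhood $\Gamma(v)$ and degree $d_v$. We write $\mathbf d$ for the pair of left and right degree sequences, and call $G$ a *realization* of $\mathbf d$. All degrees are at most $\Delta$, where $\Delta\ge2$, and the constants in $O(\cdot)$ are absolute. A *biclique* is a complete bipartite graph.

**Definition 1 (Butterfly).** A *butterfly* of $G$ is a subgraph isomorphic to $K_{2,2}$. The number of butterflies is $\mathsf b(G)$, and $\mathcal G(\mathbf d,b)$ is the set of realizations of $\mathbf d$ with exactly $b$ butterflies.

It is convenient to count degenerate butterflies too. Let $\mathsf w(G)$ be the number of quadruples $(x,x',y,y')\in L^2\times R^2$, repetitions allowed, such that $\{x,x'\}\times\{y,y'\}\subseteq E$. Direct counting gives the following.

**Fact 1.** We have
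$$
\mathsf w(G)=\sum_{x,x'\in L}|\Gamma(x)\cap\Gamma(x')|^2=\sum_{y,y'\in R}|\Gamma(y)\cap\Gamma(y')|^2=4\,\mathsf b(G)+\sum_{v}d_v^2-|E| .
$$
Deleting an edge lowers $\mathsf b$ by at most $\Delta^2$ and $\mathsf w$ by at most $4\Delta^2$.

For fixed degrees, increasing $\mathsf w$ is thus the same as increasing $\mathsf b$. We use the moves of Ref. [5].

**Definition 2 ($q$-BSO).** A *bipartite swap operation of size $q$*, or simply a *swap*, replaces distinct edges $(u_1,a_1),\dots,(u_q,a_q)$ by distinct non-edges $(u_1,a_{\sigma(1)}),\dots,(u_q,a_{\sigma(q)})$, for a permutation $\sigma$.

The *distance* between two realizations $G,G'$ of $\mathbf d$ is $|E(G)\setminus E(G')|$. Realizations at distance $q>0$ differ by one swap of size $q$, because every node loses as many edges as it gains [5, App. C].

## II. Connectivity of the state space

We say that $\mathcal G(\mathbf d,b)$ is *connected by swaps of size $q$* if any two of its graphs are joined by a sequence of swaps, each of size at most $q$, with all intermediate graphs in $\mathcal G(\mathbf d,b)$.

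The examples of Ref. [5] need swaps of size $\Omega(s)$ and contain two nodes of degree $\Theta(s^2)$. They leave two explanations open. Large swaps may be forced only by large degrees. Or a large sparse graph may be rigid, so that every small modification other than a relabeling destroys more butterflies than it creates.

To separate the two, let $q^*(\Delta)$ be the least $q$ such that every $\mathcal G(\mathbf d,b)$ with maximum degree at most $\Delta$ is connected by swaps of size $q$. *Is $q^*(\Delta)$ finite, and if so, how fast does it grow?*

Our main result answers this question (proof in Appendix A).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G,G'\in\mathcal G(\mathbf d,b)$ have $n$ nodes and maximum degree at most $\Delta$. Then $G$ can be transformed into $G'$ by at most $n$ swaps, each of which has size at most $C\Delta^{43}$ and preserves the number of butterflies.*

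Together with the examples of Ref. [5], this gives
$$
\Omega(\Delta^{1/2})\le q^*(\Delta)\le O(\Delta^{43}).
$$
In those examples all right degrees are at most 2, and at most six nodes have degree above 2. It is therefore not enough to bound the average degree, the degrees on one side, or the number of hubs.

The reason behind Theorem 1 is that, for swaps of polynomial size, every local maximum of the butterfly count is global.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathbf d$ be realizable with maximum degree at most $\Delta$, and let $b_{\max}$ be the largest number of butterflies in a realization.*

1. *Every realization $G$ with $\mathsf b(G)<b_{\max}$ admits a swap of size at most $C\Delta^{34}$ that increases $\mathsf b$.*
2. *The set $\mathcal G(\mathbf d,b)$ is nonempty for every integer $b$ with $0\le b\le b_{\max}-C\Delta^{33}$.*

An example shows where the difficulty lies. Chase [6] proved that every graph has a node $v$ whose closed neighborhood meets at most $\binom{d_v+1}{3}$ triangles. Cutting out that neighborhood and turning it into a clique loses no triangles. The bipartite analogue would be to cut out $\Gamma(u)\cup\Gamma(a)$ for a suitable edge $(u,a)$ and turn it into a biclique.

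This analogue is false. Take a long even cycle and replace every node by $t$ twins. Whichever edge is chosen, the cut lowers $\mathsf w$ by $17t^4$, while the biclique $K_{2t,2t}$ returns only $16t^4$. The loose ends of the cut edges must be reattached in a way that saves some of the broken butterflies.

Our proof has two parts. The first keeps Chase's idea of averaging over all neighborhoods, and constructs an improving swap as follows.

1. Cut out the neighborhoods of many distant edges.
2. Assemble the removed nodes into bicliques, respecting their degrees.
3. Group the loose ends on one side into bundles, and attach each bundle to a single node that lost edges in another cut.

The bundles come from greedy matchings that share a random order, so that nodes with similar neighborhoods tend to stay together. An inequality about three arbitrary sets then shows that the gains exceed the losses on average.

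The second part uses improving swaps, together with small components whose butterflies can be turned on one at a time, to restore the count exactly after a local change. We can then make $G$ and $G'$ agree on a few components, remove them, and proceed by induction.

Bounded degree alone does not explain Theorem 1, since the statement fails for some other motifs (proof in Appendix C).

**Proposition 1.** *There is a 13-node motif with the following property. For infinitely many $n$, some ensemble of 4-regular bipartite $n$-node graphs with a fixed number of copies of the motif cannot be connected by swaps of size less than $\sqrt n/4$.*

## III. Discussion

For ensembles with fixed degrees and a fixed number of butterflies, a sufficient swap size can be read from the observed network. It depends only on the maximum degree.

In particular, let $q=\lceil C\Delta^{43}\rceil$ and consider the following chain. Draw $k\in\{2,\dots,q\}$, a list of $k$ edges, and a permutation of the list, all uniformly. Apply the resulting operation if it is a swap that preserves $\mathsf b$, and stay put otherwise. This chain is symmetric and aperiodic, and by Theorem 1 it is irreducible. It therefore converges to the uniform distribution on $\mathcal G(\mathbf d,b)$, using a number of operations per step that is polynomial in $\Delta$.

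This guarantees correctness, but not efficiency. We have no bound on the mixing time, and our exponent is far too large for practice. The order of growth of $q^*(\Delta)$ remains open, as does the existence of a rapidly mixing chain with such moves for fixed $\Delta$. It would also be interesting to know which motifs behave like the butterfly and which behave like the motif of Proposition 1.

## Appendix A: Proofs

Both theorems depend on the next lemma, which is proved in Appendix B.

**Lemma 1.** *There are integers $M=O(\Delta^{31})$ and $q_1=O(\Delta^{18})$, both at least $3\Delta^4$, with the following property. If $G$ has at least $M$ edges and no component of $G$ is a biclique, then some swap of size at most $q_1$ increases $\mathsf b(G)$.*

We repair degrees by a standard switching argument.

**Lemma 2.** *Suppose the left and right entries of $\mathbf d$ are at most $\Delta$ and have the same sum, which is at least $3\Delta^2$. Let $H$ be a bipartite graph, possibly with isolated nodes, whose degrees are at most those in $\mathbf d$. Then some realization of $\mathbf d$ contains all but at most $\Delta^2$ edges of $H$.*

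*Proof.* Call a node deficient if its degree is below its target. Add edges between non-adjacent deficient nodes on opposite sides for as long as possible. Afterwards, every deficient left node is adjacent to every deficient right node. The total deficiency, which is the same on both sides, is then less than $\Delta^2$, so there are more than $2\Delta^2$ edges.

Given deficient nodes $x\in L$ and $y\in R$, there is thus an edge $(x',y')$ with $y'\notin\Gamma(x)$ and $x'\notin\Gamma(y)$. Replacing it by $(x,y')$ and $(x',y)$ lowers the deficiency by one. Fewer than $\Delta^2$ repetitions finish the proof. ∎

We next measure how far a graph is from having as many butterflies as possible. Let $\ell_i$ be the sum of the left degrees that are at least $i$, and define $r_j$ likewise on the right. Set
$$
U(\mathbf d)=\sum_{i,j=2}^{\Delta}\min(\ell_i,r_j),\qquad \mathsf g(G)=U(\mathbf d)-4\,\mathsf b(G).
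$$
We call $\mathsf g(G)$ the *gap* of $G$. Removing from $\mathbf d$ entries of total $k$ on each side lowers $U$ by at most $k\Delta^2$.

Let $K_{ij}$ be the number of edges whose left end has degree at least $i$ and whose right end has degree at least $j$. Then $K_{ij}\le\min(\ell_i,r_j)$, with equality if $i=1$ or $j=1$. The number of three-edge paths is
$$
\sum_{(x,y)\in E}(d_x-1)(d_y-1)=\sum_{i,j\ge2}K_{ij}.
$$
Each butterfly accounts for four of these paths, and the remaining ones are induced. Writing $I(G)$ for the number of induced three-edge paths, we obtain
$$
\mathsf g(G)=I(G)+\sum_{i,j\ge1}\bigl(\min(\ell_i,r_j)-K_{ij}\bigr),\tag{A1}
$$
a sum of nonnegative terms.

An edge or a biclique component has *type* $(d,s)$ if its left nodes have degree $d$ and its right nodes have degree $s$.

**Lemma 3.** *Let $G,G'$ be realizations of $\mathbf d$ with gaps at most $g$. Some permutation of the nodes, preserving sides and degrees, maps $G'$ to a graph at distance at most $10\Delta g$ from $G$.*

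*Proof.* We first show that every left node $v$ of a non-biclique component lies on an induced three-edge path. This is clear if some node is at graph distance 3 from $v$. Otherwise $v$ is adjacent to all right nodes of its component. Choose non-adjacent $x\in L$ and $y\in R$ in the component, and $y'\in\Gamma(x)$. The path $x,y',v,y$ is induced.

By (A1), each of $G,G'$ therefore has at most $2\Delta g$ edges in non-biclique components.

The number of edges of type $(i,j)$ is $K_{ij}-K_{i+1,j}-K_{i,j+1}+K_{i+1,j+1}$. By (A1), these numbers for $G$ and $G'$ differ by at most $8g$ in total. If only edges in biclique components are counted, they differ by at most $8g+4\Delta g$.

Pair off as many biclique components of $G'$ as possible with components of $G$ of the same type. At most $8g+6\Delta g\le10\Delta g$ edges of $G$ lie outside the paired components. Map each paired component of $G'$ onto its partner. Since the degree sequences agree, this map extends to the required permutation. ∎

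Set $g_1=\Delta^2(M+\Delta^6)=O(\Delta^{33})$.

**Lemma 4.** *If $\mathsf g(G)\ge g_1$, then some swap of size at most $q_1$ increases $\mathsf b(G)$.*

*Proof.* If the non-biclique components have at least $M$ edges in total, apply Lemma 1 to their union. Assume they have fewer. Call a type *frequent* if at least $\Delta^2$ biclique components have that type.

Suppose $(d,s)$ and $(d',s')$ are frequent, with $d<d'$ and $s>s'$. Take $d's'$ components of the first type and $ds$ of the second. Their nodes can be reassembled into $d's$ bicliques of type $(d,s')$ and $ds'$ bicliques of type $(d',s)$. This changes at most $2\Delta^4$ edges and increases $\mathsf w$ by $dsd's'(d'-d)(s-s')>0$.

Suppose instead that there are no such types. Let $G_0$ be the union of the biclique components of frequent types. It omits fewer than $M+\Delta^6$ edges of $G$, and $I(G_0)=0$. Moreover $K_{ij}=\min(\ell_i,r_j)$ in $G_0$. Indeed, strict inequality would give a type $(d,s)$ with $d<i$, $s\ge j$, and a type $(d',s')$ with $d'\ge i$, $s'<j$. Thus $\mathsf g(G_0)=0$. Since $\mathsf b(G)\ge\mathsf b(G_0)$, we get $\mathsf g(G)<\Delta^2(M+\Delta^6)$, a contradiction. ∎

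The following gadget changes the count by exactly one.

**Lemma 5.** *For $2\le d,s\le\Delta$, there are two bipartite graphs on the same nodes, with all left degrees $d$ and all right degrees $s$, that have zero and one butterfly respectively. They have at most $8\Delta^2$ nodes on each side.*

We call such a node set a *block*, and the two graphs its *off* and *on* states.

*Proof.* Choose a prime $p\in[\Delta,2\Delta]$. Let $B$ have left nodes $(i,\xi)$ and right nodes $(j,\eta)$, where $0\le i<s$, $0\le j<d$, and $\xi,\eta\in\mathbb Z_p$. Join them when $\eta=\xi+ij$. The degrees are as required. Two distinct left nodes have at most one common neighbor, so $B$ has no butterfly. The off state consists of four disjoint copies $B_1,\dots,B_4$ of $B$.

Choose $v_i\in B_i$, on the left for odd $i$ and on the right for even $i$, and two neighbors $v_i^-,v_i^+$ of $v_i$. To obtain the on state, delete the edges $v_iv_i^\pm$ and add the edges $v_iv_{i+1}$ and $v_i^+v_{i+1}^-$, with indices modulo 4.

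A butterfly must use two or four new edges. If it uses two, they join the same two copies, and its other edges are $v_iv_i^+$ and $v_{i+1}v_{i+1}^-$, which were deleted. The only butterfly using four new edges is $v_1v_2v_3v_4$. ∎

Set $P=q_1\Delta^2=O(\Delta^{20})$ and $g_0=g_1+8\Delta^6(P+1)=O(\Delta^{33})$.

**Lemma 6.** *Let $b\ge0$ be an integer with $U(\mathbf d)-4b\ge g_0$. There is a block $W_0$, depending only on $\mathbf d$, with the following property. Every realization $G$ of $\mathbf d$ is at distance*
$$
O\bigl(\Delta^{18}|\mathsf b(G)-b|+\Delta^{43}\bigr)
$$
*from a graph of $\mathcal G(\mathbf d,b)$ that contains the off state of $W_0$ as a union of components.*

*Proof.* We have $\min(\ell_2,r_2)\ge U(\mathbf d)/\Delta^2\ge8\Delta^4(P+1)$. So there are $d,s\ge2$ such that at least $8\Delta^2(P+1)$ left nodes have degree $d$, and at least as many right nodes have degree $s$. Among these nodes fix disjoint blocks $W_0,\dots,W_P$. Their union $W$ has total degree $k\le8\Delta^3(P+1)=O(\Delta^{23})$ on each side.

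The degrees $\mathbf d'$ of the other nodes satisfy
$$
U(\mathbf d')-4b\ge g_0-k\Delta^2\ge g_1 .\tag{A2}
$$
In particular, they sum to at least $g_1/\Delta^2>3\Delta^4$ on each side. Lemma 2, applied to $G-W$, gives a realization $H$ of $\mathbf d'$. The union of $H$ with the off states of all blocks is at distance at most $2k+\Delta^2$ from $G$. Hence $|\mathsf b(H)-\mathsf b(G)|=O(\Delta^{25})$.

We now move $\mathsf b(H)$ into the interval $[b-P,b]$.

- While $\mathsf b(H)<b-P$, apply Lemma 4. Its hypothesis holds by (A2).
- While $\mathsf b(H)>b$, choose an edge $(x,y)$ of a butterfly. At most $2\Delta^4$ edges have an end within graph distance 3 of $\{x,y\}$. Choose an edge $(x',y')$ not among them, and replace the two edges by $(x,y')$ and $(x',y)$. This destroys a butterfly and creates none: a butterfly with one new edge would need a three-edge path between its ends, and one with both would need the deleted edges.

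Each step has size at most $q_1$ and changes the count by between $1$ and $P$. The interval is therefore reached within $|\mathsf b(G)-b|+O(\Delta^{25})$ steps. Finally, turn on exactly $b-\mathsf b(H)$ of the blocks $W_1,\dots,W_P$. ∎

*Proof of Theorem 1.* Fix $\Delta$ and use induction on $n$. The graphs $G$ and $G'$ have the same gap.

If the gap is less than $g_0$, Lemma 3 gives a swap of size $O(\Delta^{34})$ from $G$ to a relabeled copy of $G'$. The relabeling is a product of fewer than $n$ transpositions of nodes with the same side and degree. Each transposition changes at most $2\Delta$ edges and preserves $\mathsf b$. Omitting steps that change nothing, we use at most $n$ swaps.

Otherwise, apply Lemma 6 to both graphs. One swap of size $O(\Delta^{43})$ on each gives two graphs of $\mathcal G(\mathbf d,b)$ that contain the off state of the same block $W_0$ as a union of components. After removing $W_0$, they have equal degrees, $b$ butterflies each, and at most $n-2$ nodes. By induction, at most $n-2$ further swaps connect them. ∎

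*Proof of Theorem 2.* For part 1, use Lemma 4 if $\mathsf g(G)\ge g_1$. Otherwise a realization with $b_{\max}$ butterflies also has gap less than $g_1$. By Lemma 3, a relabeled copy of it is at distance at most $10\Delta g_1=O(\Delta^{34})$ from $G$.

For part 2, (A1) gives $U(\mathbf d)\ge4b_{\max}$. Lemma 6 thus applies whenever $0\le b\le b_{\max}-g_0/4$. ∎

## Appendix B: Construction of an Improving Swap

This appendix proves Lemma 1. From Appendix A it uses only Lemma 2.

### 1. Two technical lemmas

Given an order on $A\times B$, the *greedy matching* scans the pairs in that order and accepts a pair when both of its elements are still unmatched. It has $\min(|A|,|B|)$ pairs. Sharing a random order so that similar inputs give similar outputs is the idea behind min-wise hashing [7], and it has also been used for greedy matchings [8]. We need the following quantitative form.

**Lemma 7.** *Let $\mu,\mu'$ be the greedy matchings of $A\times B$ and $A'\times B'$ under one uniformly random order on all pairs. Put*
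$$
o=|A\cap A'|,\quad e=|B\cap B'|,\quad \delta=|A\triangle A'|+|B\triangle B'|,\quad m=\mathbb E|\mu\cap\mu'| .
$$
*Then $0\le m\le\min(o,e)$ and $(o-m)(e-m)\le\delta m$.*

*Proof.* The first claim is clear. For the second, consider the convex function $\varphi(t)=(o-t)(e-t)-\delta t$. We prove $\varphi(m)\le0$ by induction on $|A|+|A'|$. If $oe=0$, then $m=0$ and the claim holds.

Otherwise, condition on the first pair $(a,y)$ of $(A\times B)\cup(A'\times B')$, and let $t$ be the conditional expectation of $|\mu\cap\mu'|$. Each instance containing the pair accepts it and loses $a$ and $y$. The remaining order is uniform, so the induction hypothesis applies to what is left.

- For the $oe$ pairs with $a\in A\cap A'$ and $y\in B\cap B'$, the parameters become $(o-1,e-1,\delta)$ and one common pair is gained. Thus $(o-t)(e-t)\le\delta(t-1)$, that is, $\varphi(t)\le-\delta$.
- For the $|A\triangle A'|\,e$ pairs with $a\in A\triangle A'$ and $y\in B\cap B'$, they become $(o,e-1,\delta)$. Thus $\varphi(t)\le o-t\le o$.
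- For the $o\,|B\triangle B'|$ pairs with $a\in A\cap A'$ and $y\in B\triangle B'$, symmetry gives $\varphi(t)\le e$.
- For all other pairs, they become $(o,e,\delta-2)$. Thus $\varphi(t)\le0$.

These upper bounds sum to zero over all pairs. Since the first pair is uniform, Jensen's inequality gives $\varphi(m)\le\mathbb E\varphi(t)\le0$. ∎

**Lemma 8.** *Consider three finite sets of sizes $d_1,d_2,d_3$. Suppose $T$ elements lie in all three, $o_i$ lie only in the $i$-th, and $e_i$ lie in exactly the other two. Let $\delta_i=\sum_{j\ne i}(o_j+e_j)$. If real numbers $m_i\in[0,\min(o_i,e_i)]$ satisfy $(o_i-m_i)(e_i-m_i)\le\delta_im_i$, then*
$$
\sum_{i=1}^3\Bigl[d_i^2-(T+2e_i)(d_i+o_i-m_i)\Bigr]\ \ge\ T\,(m_1+m_2+m_3).\tag{B1}
$$

*Proof.* Let $\alpha_i=\sum_{j\ne i}e_j$ and $\xi_i=2e_i-\alpha_i$. Then $\sum_i\xi_i=0$ and $d_i=T+o_i+\alpha_i$, so
$$
d_i^2-(T+2e_i)(d_i+o_i)=o_i^2-2o_i\xi_i-(T+\alpha_i)\xi_i .
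$$
Since $\alpha_i+\xi_i/3$ does not depend on $i$, these three expressions sum to
$$
Q=\sum_i\bigl(o_i^2-2o_i\xi_i+\tfrac13\xi_i^2\bigr).
$$
We must show that $Q+2\sum_ie_im_i\ge0$. Assume that $o_1$ is the largest of the $o_i$, and let $\beta=o_2+o_3$.

*Case $o_1\le\beta$.* Let $\bar o$ be the mean of the $o_i$. We have $\sum_io_i\xi_i=\sum_i(o_i-\bar o)\xi_i$, and $\xi^2/3-2t\xi\ge-3t^2$ for all real $\xi,t$. Hence
$$
Q\ge\sum_io_i^2-3\sum_i(o_i-\bar o)^2=\sum_io_i\Bigl(\sum_{j\ne i}o_j-o_i\Bigr)\ge0 .
$$

*Case $o_1>\beta$.* Write $\xi_2=-\xi_1/2+w$ and $\xi_3=-\xi_1/2-w$. Then
$$
Q=o_1^2-2o_1\xi_1+\tfrac12\xi_1^2+\beta\xi_1+\Bigl[o_2^2+o_3^2-2w(o_2-o_3)+\tfrac23w^2\Bigr].
$$
The bracket is at least $o_2^2+o_3^2-\frac32(o_2-o_3)^2\ge-\beta^2/2$. With $V=o_1+\alpha_1$, this gives
$$
Q\ge(o_1-\xi_1)^2-\tfrac12(\xi_1-\beta)^2=(V-2e_1)^2-\tfrac12(2e_1-\delta_1)^2.\tag{B2}
$$
Note that $V-\delta_1=o_1-\beta>0$. If $e_1=0$, then (B2) gives $Q\ge0$. Otherwise, by homogeneity, rescale all quantities so that $e_1=1$.

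Since $V-\delta_1\le o_1$ and $m_1\le1$, the hypothesis gives $(V-\delta_1-m_1)(1-m_1)\le\delta_1m_1$. Equivalently, $(V-m_1)(1-m_1)\le\delta_1$. As $V>\delta_1$, there is $t\in[0,m_1]$ with $(V-t)(1-t)=\delta_1$.

Put $\varepsilon=1-t\in[0,1]$ and $r=V-t-1$, so that $\delta_1=\varepsilon(1+r)$ and $V-2=r-\varepsilon$. By (B2),
$$
Q+2m_1\ge Q+2t\ge r^2+\varepsilon^2-\tfrac12(\varepsilon+\varepsilon r)^2\ge r^2(1-\varepsilon^2)\ge0 .\qquad∎
$$

### 2. Cuts, bundles, and kits

For each $u\in L$, choose an order on $\Gamma(u)\times(R\setminus\Gamma(u))$. For each $z\in L$, let $\mu_{u,z}$ be the greedy matching of
$$
\bigl(\Gamma(u)\setminus\Gamma(z)\bigr)\times\bigl(\Gamma(z)\setminus\Gamma(u)\bigr)
$$
under that order.

To *cut* $G$ at an edge $f=(u,a)$ is to delete all edges meeting $\Gamma(u)\cup\Gamma(a)$. The cut produces the following *items*, each with a size between $1$ and $\Delta$.

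- A *free left node* is a node $x\in\Gamma(a)$. Its size is $d_x$.
- A *free right node* is a node $y\in\Gamma(u)$. Its size is $d_y$.
- A *hole* is a node $y'\in R\setminus\Gamma(u)$ that loses at least one edge. Its size is the number of edges lost, $|\Gamma(y')\cap\Gamma(a)|$.
- A *bundle* is a nonempty set
$$
Z(f;y,y')=\{z\in\Gamma(y):(a,y')\in\mu_{u,z}\},\qquad y\in\Gamma(u),\ y'\in R\setminus\Gamma(u).
$$
Its size is its cardinality.

Items from different cuts, and bundles with different indices, are regarded as different. The *kind* of an item consists of its class in this list and its size. There are $4\Delta$ kinds. A cut produces at most $\Delta^2$ items of each kind, all within graph distance 2 of $f$.

Bundles avoid $\Gamma(a)$. A left node $z\notin\Gamma(a)$ lies in at most $|\Gamma(z)\cap\Gamma(u)|$ bundles, which is the number of edges it loses.

Let $G_f$ be obtained by cutting at $f$ and adding, for each bundle, a new right node adjacent to exactly that bundle. The *loss* of $f$ is $\lambda(f)=\mathsf w(G)-\mathsf w(G_f)$.

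Consider left nodes $z,z'\notin\Gamma(a)$, possibly equal. If $\mu_{u,z}$ and $\mu_{u,z'}$ match $a$ to the same node, then $z,z'$ have as many common neighbors in $G_f$ as in $G$. Otherwise they keep only their common neighbors outside $\Gamma(u)$. Since the cut deletes at most $2\Delta^2$ edges, Fact 1 gives $0\le\lambda(f)\le8\Delta^4$.

We partition the items of all $|E|$ cuts into *kits* of two sorts.

- Each edge $(x,y)$ has a *biclique kit*. It contains the free node $x$ from each of the $d_y$ cuts at edges incident with $y$, and the free node $y$ from each of the $d_x$ cuts at edges incident with $x$. These are exactly the degrees of a biclique of type $(d_x,d_y)$. The *worth* of the kit is $d_x^2d_y^2$, the value of $\mathsf w$ on that biclique.
- Each hole $y'$ of a cut at $(u,y)$ has a *hole kit*, of worth zero. It contains that hole and the bundles $Z((u,a);y,y')$ for $a\in\Gamma(u)$. These are subsets of $\Gamma(y)\cap\Gamma(y')$, and they are disjoint because each $\mu_{u,z}$ is a matching. Their total size is thus at most the size of the hole.

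Every item belongs to exactly one kit, and every kit has at most $2\Delta$ items. The *surplus* is the total worth minus the total loss:
$$
S=\sum_{(x,y)\in E}d_x^2d_y^2-\sum_{f\in E}\lambda(f).
$$

**Lemma 9.** *Suppose no component of $G$ is a biclique. After possibly exchanging the roles of $L$ and $R$, the orders can be chosen so that $S\ge|E|/\Delta$.*

*Proof.* Choose the orders uniformly at random. Do the same for the construction with the sides exchanged, and call its surplus $S'$.

To a triple $(v_1,v_2,v_3)$ of nodes on one side, repetitions allowed, associate the quantities $d_i,T,o_i,e_i$ of Lemma 8 for the three neighborhoods. Put
$$
m_i=\mathbb E|\mu_{v_i,v_j}\cap\mu_{v_i,v_k}|,\qquad \{i,j,k\}=\{1,2,3\}.
$$
For these two matchings, the parameters of Lemma 7 are exactly $o_i,e_i,\delta_i$. So Lemma 8 applies.

We compute the three contributions to $\mathbb ES$. First, counting by the common neighbor shows that
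$$
\sum_{(x,y)\in E}d_x^2d_y^2=\sum_{R^3}Td_1^2 .
$$

Second, the cut at $(u,a)$ destroys all quadruples with a left node in $\Gamma(a)$. For given right nodes $y,y'$, their number is $(T+e_1)^2-e_1^2=T(T+2e_1)$, evaluated at the triple $(a,y,y')$. There are $d_a$ choices of $u$, so these losses total $\sum_{R^3}T(T+2e_1)d_1$.

Third, consider a triple $(u,z,z')\in L^3$. There are $o_1$ nodes $a\in\Gamma(u)$ with $z,z'\notin\Gamma(a)$. For each of them, the term of $(z,z')$ in Fact 1 drops by $T(T+2e_1)$, unless the two matchings give $a$ the same partner. The expected number of such exceptions is $m_1$.

Therefore
$$
\mathbb ES=\sum_{R^3}T\bigl[d_1^2-(T+2e_1)d_1\bigr]-\sum_{L^3}T(T+2e_1)(o_1-m_1).
$$
Add the corresponding formula for $S'$, and average over the cyclic shifts of each triple. Writing $\Phi$ for the left side of (B1), we get
$$
\mathbb E(S+S')=\frac13\sum_{L^3\cup R^3}T\,\Phi .\tag{B3}
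$$
By Lemma 8, every term is nonnegative.

Since no component is a biclique, every node $u$ shares a neighbor with some $z$ such that $\Gamma(z)\ne\Gamma(u)$. For the triple $(u,z,z)$ we have $T\ge1$, $m_1=\min(o_1,e_1)$, and $o_i=e_i=0$ for $i=2,3$. If $m_1\ge1$, then $\Phi\ge1$ by (B1). If $m_1=0$, exactly one of $o_1,e_1$ is zero, and $\Phi=o_1^2+2e_1^2\ge1$.

The three orderings of this triple contribute at least 1 to (B3), and different nodes $u$ give different triples. Hence $\mathbb E(S+S')\ge|L|+|R|\ge2|E|/\Delta$, and the lemma follows. ∎

### 3. Assembling the swap

The cuts overlap, so they cannot all be made in $G$. However, assembling a kit only requires items of the correct kinds, and there are few kinds. A small random sample of the cuts can therefore supply almost all of a small random sample of the kits.

*Proof of Lemma 1.* Fix orders as in Lemma 9. Let $c$ be a large integer constant, and put
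$$
N=c^2\Delta^{16},\qquad M=\Delta^7N^{3/2},\qquad q_1=7\Delta^2N .
$$
The implicit constants below do not depend on $c$.

*Sampling.* Select each edge and each kit independently with probability $N/|E|$. Let $Y$ be the total worth of the selected kits minus the total loss of the selected edges. Then $\mathbb EY\ge N/\Delta$ and $\operatorname{Var}Y=O(N\Delta^8)$.

Discard every selected edge that is within graph distance 6 of another selected edge, and let $F$ be the set of those that remain. The expected number discarded is at most $2\Delta^7N^2/|E|\le2\sqrt N$.

For each kind $k$, let the *supply* $\sigma_k$ be the number of items of that kind produced by the cuts at $F$. Let the *demand* $\tau_k$ be the number of items of that kind in the selected kits. Before the discarding, supply and demand have the same expectation, because the kits partition the items. Both have variance $O(N\Delta^4)$. Each discarded edge lowers the supply by at most $\Delta^2$, so $\mathbb E|\sigma_k-\tau_k|=O(\Delta^2\sqrt N)$.

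It follows that
$$
X=|Y-\mathbb EY|+\Delta^4\sum_k\bigl(|\sigma_k-\tau_k|+\Delta^3\bigr)
$$
has expectation $O(\Delta^7\sqrt N)$. By Markov's inequality, we can fix an outcome with $X=O(\Delta^7\sqrt N)$ and $|F|\le3N$.

*Allocation.* Cut $G$ at all edges of $F$, and process the selected kits one at a time. For each item in a kit, request an unused supply item of the same kind, from a cut that has not yet contributed to this kit. A granted item is marked as used.

A request can fail only when at most $2\Delta^3$ items of its kind are unused. Hence at least $\min(\tau_k,\sigma_k-2\Delta^3)$ requests of kind $k$ succeed. The number of failed requests and the number of unused items of kind $k$ are therefore each at most $|\sigma_k-\tau_k|+2\Delta^3$.

*Assembly.* Assemble every kit whose requests all succeeded. For a biclique kit, join the free nodes it received into a biclique. For a hole kit, join the hole it received to all nodes of the bundles it received. Call the resulting graph $H$.

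The items received by one kit come from different cuts, so they are disjoint and mutually non-adjacent in $G$. Each right node receives new edges from at most one kit. Thus $H$ is simple. No node gains more edges than it lost, so the degrees of $H$ are at most those of $G$.

*Counting.* Let $G_F$ be obtained from $G$ by making all the cuts at $F$ and giving each of their bundles its own new right node. A cut can affect the common neighbors of two left nodes only if both are within graph distance 3 of its edge. Each pair is therefore affected by at most one cut, and
$$
\mathsf w(G_F)=\mathsf w(G)-\sum_{f\in F}\lambda(f).
$$

Delete from $G_F$ the new node of every bundle that is not attached to a hole in $H$. Each deletion lowers $\mathsf w$ by at most $4\Delta^3$. Any two non-free left nodes, possibly equal, have at least as many common neighbors in $H$ as in this graph. Indeed, bundles containing the same node come from the same cut, so they are attached to different holes. The free left nodes are isolated in $G_F$, whereas in $H$ they contribute the worth of the assembled biclique kits.

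A failed request spoils one kit, which has worth at most $\Delta^4$ and at most $\Delta$ bundles. Every other unattached bundle is an unused item. Since losses are nonnegative, we conclude that
$$
\mathsf w(H)-\mathsf w(G)\ \ge\ Y-O(\Delta^4)\sum_k\bigl(|\sigma_k-\tau_k|+\Delta^3\bigr)\ \ge\ \frac N\Delta-O(X).
$$

Finally, Lemma 2 completes $H$ to a graph $G'$ with the degrees of $G$, lowering $\mathsf w$ by at most $4\Delta^4$. Thus
$$
\mathsf w(G')-\mathsf w(G)\ge c^2\Delta^{15}-O(c\,\Delta^{15}),
$$
which is positive for large enough $c$. The distance between $G$ and $G'$ is at most $2\Delta^2|F|+\Delta^2\le q_1$. ∎

## Appendix C: A Motif That Needs Large Swaps at Degree Four

We use the familiar link between graphs that look locally like a grid and flat surfaces; see, for example, Ref. [9].

*Proof of Proposition 1.* Let $D$ be the subgraph of the square grid induced by the 13 points with $|i|+|j|\le2$. In a 4-regular graph, a copy of $D$ centered at $v$ consists of all edges incident with neighbors of $v$. An $n$-node 4-regular graph therefore has exactly $n$ copies of $D$ if and only if every node is the center of a copy.

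In that case each edge lies in two butterflies, and each node lies in four, arranged cyclically. Filling each butterfly with a unit square turns every component into a closed flat surface. Its universal cover is the plane with the standard square tiling.

Let $k\ge12$ be divisible by 4, and let $n=k^2$. The ensemble of 4-regular bipartite graphs with $n$ nodes and $n$ copies of $D$ contains the $k\times k$ toroidal grid $G$. It also contains the disjoint union of two $k\times(k/2)$ toroidal grids. It suffices to show that every member $G'$ at distance less than $k/4$ from $G$ is isomorphic to $G$.

Call a row or column of $G$ *clean* if it contains no end of a deleted edge. More than half of the rows, and more than half of the columns, are clean. They all lie in one component $K$ of $G'$, so $K$ has more than $k^2/2$ nodes.

There are two consecutive clean rows and two consecutive clean columns. They bound two cylindrical strips of $k$ squares each, which cross at a right angle. The deck group of the surface of $K$ therefore contains two perpendicular translations of length $k$ along the grid directions. Hence the $k\times k$ toroidal grid covers $K$. Since $K$ has more than $k^2/2$ nodes, the covering has one sheet, and $G'=K$ is isomorphic to $G$. ∎
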